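# Sensor Scheduling for Complex Networks with Short Packets: Channel Bounds from Treewidth and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed estimation framework of Duan et al., a scheduled sensor sends every estimate that its node has missed, so packets have no size limit. This paper asks how many shared channels keep the error index of that framework finite when a packet holds only the $b$ latest estimates. The network is connected, undirected and of bounded degree, with $N$ identical unstable nodes and a nondegenerate coupling. Packets are lost independently with a probability $q$ below an explicit constant that does not depend on $N$. With $L=\ln(1/q)$, the least number of channels is shown to lie, up to constant factors, between
$$1+\frac{\mathrm{tw}}{b}+\sqrt{\frac{N}{(b+D)L}}\qquad\text{and}\qquad 1+\frac{\mathrm{pw}}{b}+\sqrt{\frac{N}{bL}},$$
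where $\mathrm{tw}$, $\mathrm{pw}$ and $D$ are the treewidth, pathwidth and diameter of the coupling graph. The bounds agree within a factor $O(\log N)$ if $q=0$ or $D=O(\log^2N)$. For fixed $b$ and $q=0$, polylogarithmically many channels suffice exactly when the treewidth is polylogarithmic. For fixed $q>0$, the graph bandwidth takes over this role. On a complete binary tree with $b=1$, any fixed loss rate raises the requirement from $O(\log N)$ to $N^{1/2+o(1)}$. Finally, one channel is shown to suffice if each packet instead carries a single older estimate with a common time stamp.

## 1 Introduction

Remote estimation over wireless links is limited both by the number of sensors that can transmit at once and by the amount of data in a packet. The sensor scheduling literature has concentrated on the first limit.

For independent processes there is a good reason for this: the latest local estimate is as useful as the whole measurement history [2]. Wu et al. [3] gave a feasibility test for scheduling such estimates over lossy channels, and Liu et al. [4] found an exact condition for Markov fading channels. In particular, by [3], one channel serves any number of identical independent processes whenever $q\rho(A)^2<1$.

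Coupled processes were treated by Duan et al. [1]. A missing estimate at one node now corrupts the predictions of its neighbors, and a later estimate of that node does not undo the damage. In [1], a sensor sends its entire backlog, after which the nodes recompute their past predictions. Even with such packets, the feasibility condition [1, Assumption 1] asks for a number of channels proportional to $N$ when the nodes are unstable and $q>0$ is fixed. The effect of a limit on the packet size does not seem to have been examined.

That question turns out to be related to graph searching. In the inspection game of Bernshteyn and Lee [5], a searcher examines a fixed number of vertices per turn to find an invisible intruder who moves along edges. In this game, and in the similar Hunters and Rabbit game [6], $\mathrm{pw}+1$ inspections per turn suffice. Bandwidth is known to arise in monotone searching when the time that a searcher occupies a vertex is minimized; see [7]. These games are deterministic and only require capture. In estimation, inspections fail at random, and the error grows exponentially until capture.

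This paper studies the framework of [1] with packets restricted to the $b$ latest estimates. For bounded-degree networks that satisfy Assumptions 1 and 2 below, the contributions are the following.

1. Two obstructions valid for every policy are found. One is large treewidth. The other is a ball with many nodes, and it appears only under packet loss (Theorem 1).
2. An explicit scheduler is designed (Theorem 2). Its number of channels is optimal within a factor $O(\log N)$ on every network of diameter $O(\log^2N)$, and within a constant factor on rings, square grids and expanders, uniformly in $b$ and $q$.
3. Both obstructions are traced to the convention of sending the freshest data. On one channel, packets with a single suitably old estimate tolerate exactly the same loss rates as unlimited packets (Theorem 3).

Section 2 sets up the problem, Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are collected in the appendices.

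*Notations:* $\|\cdot\|$ and $\rho(\cdot)$ denote the spectral norm and spectral radius. Tuples of symmetric matrices are compared componentwise in the semidefinite order. $\mathcal N[S]$ is a node set $S$ together with its neighbors, and $B(v,r)$ is the set of nodes within distance $r$ of $v$. The symbols $\lesssim$ and $\asymp$ hide positive factors depending only on $A$, $G$, $\mu$ and $\Delta$. The letter $\Gamma$ denotes positive constants that may depend on all problem data, but not on time or the sample path.

Table 1. Main symbols.

| Symbol | Meaning |
|---|---|
| $M$, $b$ | number of channels; number of estimates per packet |
| $q$, $L$ | loss probability; $\ln(1/q)$, with $L=\infty$ if $q=0$ |
| $\Delta$, $D$ | degree bound; diameter |
| $c_k$ | total error index after step $k$ |
| $M^*$ | least feasible number of channels |

## 2 Preliminaries and Problem Formulation

### 2.1 Distributed State Estimation

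Consider a connected undirected graph on $\mathcal V=\{1,\ldots,N\}$, $N\ge2$, with adjacency matrix $\mathcal A$, neighbor sets $\mathcal N_i$ and degrees $d_i\le\Delta$. Node $i$ and its sensor obey
$$x_{k+1,i}=Ax_{k,i}+\mu\sum_{j\in\mathcal N_i}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=Cx_{k,i}+\nu_{k,i},$$
where $x_{k,i}\in\mathbb R^n$ and $\mu>0$. The noises are Gaussian and white, with covariances $Q_i>0$ and $R_i>0$. They are independent of each other and of the initial data.

With $F=I\otimes A+\mu\mathcal A\otimes G$, the sensors run the filter of [1]:
$$\bar x_{k+1}=F\tilde x_k,\qquad \tilde x_{k,i}=\bar x_{k,i}+K_i(y_{k,i}-C\bar x_{k,i}).$$
Put $\tilde A=\sqrt{1+\mu}\,A$ and $\tilde G=\sqrt{\mu+\mu^2}\,G$. For a tuple $Y=(Y_1,\ldots,Y_N)$, let
$$h_i(Y)=\tilde AY_i\tilde A^T+d_i\sum_{j\in\mathcal N_i}\tilde GY_j\tilde G^T+Q_i. \tag{1}$$
As in [1], the filter is taken to be in steady state; see [1, Lemmas 1 and 2] for conditions. Thus the error covariance of $\tilde x_{k,i}$ is at most $P_i$, where
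$$P_i=\big(h_i(P)^{-1}+C^TR_i^{-1}C\big)^{-1},\qquad K_i=h_i(P)C^T\big(Ch_i(P)C^T+R_i\big)^{-1}.$$
In particular, $0<P_i\le h_i(P)$.

### 2.2 Graph Parameters

For a given numbering of the nodes and an integer $p\ge0$, let $\partial p$ be the set of nodes $i\le p$ that have a neighbor $j>p$. Define
$$w=\max_p|\partial p|,\qquad \beta(r)=\max\{|i-j|:\operatorname{dist}(i,j)\le r\}.$$
Splitting a shortest path gives $\beta(jr)\le j\beta(r)$ for positive integers $j$ and $r$. The *bandwidth* $\mathrm{bw}$ is the minimum of $\beta(1)$ over all numberings.

A *separation* of a graph is a pair $(S,S')$ of node sets that cover it, with no edge between $S\setminus S'$ and $S'\setminus S$. Its *order* is $|S\cap S'|$. It is *balanced* if each of these two differences contains at most two thirds of the nodes. Three known facts will be used.

- **(F1)** The minimum of $w$ over all numberings equals $\mathrm{pw}$ [9], and $\mathrm{pw}=O(\mathrm{tw}\log N)$ [10].
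- **(F2)** If every subgraph has a balanced separation of order at most $m$, then $\mathrm{tw}\le15m$ [8].
- **(F3)** $\mathrm{bw}=O(\log^4N)\cdot\max_{v,\,r\ge1}|B(v,r)|/r$, by Feige [11]; see also [12, Theorem 12].

### 2.3 Problem of Interest

At each step $k\ge1$, exactly $M$ distinct sensors are scheduled. Each transmission fails with probability $q<1$, independently of everything else. A policy may be randomized and may use all earlier actions and acknowledgments.

**Short packets:** A packet sent by sensor $i$ at step $k$ contains $\tilde x_{l,i}$ for $\max\{1,k-b+1\}\le l\le k$.

**Node estimator:** For $1\le l\le k$, call the point $(l,i)$ *missing at step $k$* if no packet sent successfully by step $k$ contains $\tilde x_{l,i}$. Points $(0,i)$ are never missing. The nodes use the estimates they hold and predict the others:
$$(X^k_{l,i},\,Y^k_{l,i})=\begin{cases}\big((FX^k_{l-1})_i,\ h_i(Y^k_{l-1})\big),&\text{if $(l,i)$ is missing at step $k$},\\ (\tilde x_{l,i},\ P_i),&\text{otherwise.}\end{cases}\tag{2}$$
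Because of the one-step delay, the node estimate is $\hat x_{k+1}=FX^k_k$, with index $P_{k+1,i}=h_i(Y_k^k)$. For $b=\infty$, this is the recursion of [1]. The cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,c_k,\qquad c_k=\sum_{i=1}^N\operatorname{Tr}(P_{k+1,i}).$$
The scheduling charge of [1] is constant for given $M$ and is omitted.

**Problem 1.** Call $M$ *feasible* if some policy has $J<\infty$. Determine the least feasible value $M^*$.

**Assumption 1.** Some nonzero subspace $\mathcal U$, invariant under $A$ and $G$, satisfies $|\det(\tilde A|_{\mathcal U})|>1$ and $\det(G|_{\mathcal U})\ne0$.

**Assumption 2.** $q\le q_0\triangleq\dfrac1{30(\Delta+1)\Lambda}$, where $\Lambda=1+\|\tilde A\|^2+\Delta^2\|\tilde G\|^2$.

**Remark 1.** Assumption 1 is needed for the lower bounds and Assumption 2 for the upper bounds. When $G=I$, as in the simulations of [1], Assumption 1 says only that $\rho(\tilde A)>1$. The coupling may be arbitrarily weak.

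## 3 Main results

The index is first related to walks in the graph. Necessary conditions and a sufficient condition for feasibility follow, and a different packet format is considered last.

### 3.1 Walk Formulation

A *walk* on a time interval $I$ is a sequence of nodes $(v_l)_{l\in I}$ with $v_{l+1}\in\mathcal N[v_l]$. Its *duration* is $|I|$. Each transition is a *stay* if $v_{l+1}=v_l$, and a *move* otherwise. A walk is *$k$-open* if it ends at time $k$ and all its points $(l,v_l)$ are missing at step $k$. Let $\theta_k$ be the largest duration of a $k$-open walk, or $0$ if there is none.

Under Assumption 1, put
$$a=|\det(\tilde A|_{\mathcal U})|^{2/\dim\mathcal U}>1,\qquad g=\min\big\{1,|\det(\tilde G|_{\mathcal U})|^{2/\dim\mathcal U}\big\}>0.$$

**Lemma 1.** *(a) $c_k\le\Gamma\Lambda^{\theta_k}$. (b) Under Assumption 1, if a $k$-open walk has $n_1$ stays and $n_2$ moves, then $c_k\ge\Gamma^{-1}a^{n_1}g^{n_2}$.*

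Appendix A contains the proof. The error therefore behaves like an intruder that gains weight while it avoids the delivered estimates. For $b=1$ and $q=0$, open walks are exactly the surviving intruders of [5].

### 3.2 Necessary Conditions

**Theorem 1.** *Let Assumption 1 hold, let $0\le q<1$, and let $M$ be feasible.*

*(i) With $f=1+\lceil\ln(2/g)/\ln a\rceil$, one has $\mathrm{tw}\le15fMb$.*

*(ii) If $q>0$, then for every node $v$ and integer $r\ge1$,*
$$|B(v,r)|\le M+\frac{M^2(2r+b)L+2Mr\ln(1/g)}{\ln a}.\tag{3}$$

Appendix B contains the proof. Part (i) combines (F2) with a boundary argument of the kind used in [5, Proposition 3.1].

The square in (3) has a simple origin. Polling a ball $B$ takes $|B|/M$ steps, during which the error grows by about $a^{|B|/M}$. An outage of $2r+b$ steps lets the error reach the whole ball again, and it has probability $q^{M(2r+b)}$. The second quantity has to offset the first.

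### 3.3 A Sufficient Condition

**Definition 1.** Let $\varphi$ be the least positive integer for which some numbering satisfies
$$w\le\varphi b\qquad\text{and}\qquad\beta(\varphi+b)\le\varphi^2bL.$$

The scheduler below sweeps through the nodes in such an order while guarding the boundary of the swept part. After a failed transmission, it polls every node to which the error could have moved. When failures become too numerous, it moves the sweep backward. This last device is borrowed from rewinding in interactive coding [13].

Put $d=2\Delta+2$. Fix an even integer $\kappa\ge\max\{16,d\}$ so large that
$$\sigma\triangleq8\ln(2\Lambda)/\kappa<1\qquad\text{and}\qquad q_0^{-\sigma}<15/14.\tag{4}$$
Thus $\kappa$ depends only on $\Delta$ and $\Lambda$. Take a numbering from Definition 1, and set
$$r=\kappa\varphi,\quad M=\kappa r,\quad H=\lceil b/4\rceil,\quad u=MH/4,$$
$$s=rH,\quad W=s+3H,\quad\delta=\beta(r+b)+(r+3)u.$$
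Suppose that $M\le N$. For a *pointer* $p\ge0$, let
$$Z(p)=\partial p\cup\{i\in\mathcal V:p<i\le p+u\}.$$
Since $w\le\varphi b\le u$, this set has at most $MH/2$ nodes. Split it by a fixed rule into $H$ *batches*, possibly empty, of at most $M/2$ nodes each.

A step is *rejected* if more than $M/d$ of its transmissions fail, and *accepted* otherwise. Time is divided into *epochs*. Within an epoch, the pair $(j,i)$ is a *mark* if sensor $i$ transmits and fails in the $j$-th accepted step. Pairs $(j,i)$ and $(j',i')$ are adjacent if $|j-j'|=1$ and $i'\in\mathcal N[i]$. A *cluster* is a connected set of marks. An *alarm* occurs when

- **(A1)** at least $H$ of the last $W$ steps of the current epoch are rejected, or
- **(A2)** some cluster has at least $s$ marks.

**Algorithm 1. Sweep with Repair and Retreat**

Starting an epoch erases the marks and the record of rejections, empties the repair set $\mathcal R$, and selects the first batch of $Z(p)$. Set $p\leftarrow0$ and start an epoch. At every step, do the following.

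1. Schedule the selected batch and $\mathcal R$. Fill unused channels with the lowest-numbered other sensors.
2. If the step is accepted, set $\mathcal R\leftarrow\mathcal N[\text{sensors that just failed}]$ and select the next batch. After the $H$-th batch, set $p\leftarrow p+u$ and select the first batch of the new $Z(p)$.
3. If an alarm occurs, set $p\leftarrow\max\{0,p-\delta\}$ and start an epoch.
4. If no alarm occurs and $p\ge N+\delta$, declare a *completion*, set $p\leftarrow0$ and start an epoch.

Line 1 is always possible, because $|\mathcal R|\le(\Delta+1)M/d=M/2$.

Call a point $(l,i)$ *lost* if sensor $i$ has no success at steps $l,\ldots,l+b-1$. A walk is lost if all its points are. Two lemmas describe the algorithm.

**Lemma 2.** *Under Algorithm 1, no lost walk exists on a time interval that contains two completions.*

**Lemma 3.** *Let Assumption 2 hold. For each $t\ge1$, given the history before an epoch, the probability that this epoch ends with an alarm at its $t$-th step is at most $\eta\triangleq(7dq)^s$.*

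They are proved in Appendices C and D. Lemma 2 is deterministic and shows that a retreat by $\delta$ is always enough. Lemma 3 shows that retreats are rare.

**Theorem 2.** *Under Assumption 2, $M^*\le\min\{N,\kappa^2\varphi\}$. If $\kappa^2\varphi\le N$, Algorithm 1 achieves $\sup_k\mathbb E\,c_k<\infty$.*

Appendix E contains the proof. Combining the two theorems gives the following bounds for Problem 1.

**Corollary 1.** *Under Assumptions 1 and 2, for every $b\ge1$,*
$$1+\frac{\mathrm{tw}}b+\sqrt{\frac N{(b+D)L}}\ \lesssim\ M^*\ \lesssim\ 1+\frac{\mathrm{pw}}b+\sqrt{\frac N{bL}}.\tag{5}$$
*The two sides differ by a factor $O(\log N)$ if $q=0$ or $D=O(b\log^2N)$.*

**Corollary 2.** *Under Assumptions 1 and 2, with hidden factors that may also depend on $b$ and $q$,*
$$\mathrm{tw}\lesssim M^*\lesssim\mathrm{tw}\log N\quad\text{if }q=0,\qquad\qquad\frac{\sqrt{\mathrm{bw}}}{\log^2N}\lesssim M^*\lesssim\mathrm{bw}\quad\text{if }q>0.$$

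Both are derived in Appendix F. Section 4 shows that neither exponent of $\mathrm{bw}$ can be improved.

The index $c_k$ comes from Young's inequality, so one may suspect that the lower bounds merely reflect its conservatism. The next result, proved in Appendix G, shows that they also occur for the actual error.

**Proposition 1.** *Suppose that states and measurements are scalar, with $A>1$, $G>0$ and $C\ne0$. Replace $c_k$ by the conditional mean of $\|\hat x_{k+1}-x_{k+1}\|^2$ given the actions and acknowledgments. Then Lemma 1, Theorems 1 and 2, and Corollaries 1 and 2 remain true with $a=A^2$, $g=\min\{1,\mu^2G^2\}$ and $\Lambda=(A+\mu G\Delta)^2$, this $\Lambda$ also being used in Assumption 2.*

### 3.4 Packets with a Common Time Stamp

Now let a sensor send any stored estimate, and keep the estimator (2). The *snapshot policy* uses one channel and works in rounds. A round that begins at step $l$ requests $\tilde x_{l,1}$ until it is delivered, then $\tilde x_{l,2}$, and so on up to $\tilde x_{l,N}$. The next round begins at the following step. Collecting a consistent global state in this way is in the spirit of Chandy and Lamport [14].

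Let $\Phi$ be the linear part of (1), so that $\Phi(Y)_i=h_i(Y)-Q_i$, acting on tuples of symmetric matrices.

**Theorem 3.** *Let $M=1$ and $0\le q<1$. If $q\rho(\Phi)<1$, which Assumption 2 implies, the snapshot policy has $J<\infty$. If $q\rho(\Phi)\ge1$, every policy has $J=\infty$, whichever stored estimates the packets contain.*

Appendix H contains the proof.

**Remark 2.** A full backlog covers the requested snapshot, so the same proof gives $M^*=1$ for $b=\infty$ under Assumption 2. The growth in (5) thus arises only when packets are both short and as fresh as possible.

## 4 Examples

The following cases are evaluated analytically, under Assumptions 1 and 2.

**Case 1: Complete binary tree.** Here $\mathrm{tw}=1$, while $\mathrm{pw}$ and $D$ are $O(\log N)$. Take $b=1$. Without loss, $M^*\lesssim\log N$. With loss,
$$\sqrt{\frac N{L\log N}}\ \lesssim\ M^*\ \lesssim\ \log N+\sqrt{\frac NL}.$$
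Every fixed $q>0$ therefore gives $M^*=N^{1/2+o(1)}$. To keep $M^*$ polylogarithmic, $q$ must be as small as $\exp(-N/\operatorname{polylog}N)$. Since $\mathrm{bw}\ge(N-1)/D$, the exponent $1/2$ in Corollary 2 is attained.

**Case 2: Square grid.** Here $\mathrm{tw}=\sqrt N$ and $D<2\sqrt N$. Numbering by rows gives $w\le\sqrt N$ and $\beta(j+b)\le j\sqrt N+\min\{N,b\sqrt N\}$. Since $L>2$, an integer $j$ meets both conditions of Definition 1 once $j\ge\sqrt N/b$ and $j^2L\ge2\min\{N/b,\sqrt N\}$. Theorem 2 and (5) give
$$M^*\asymp1+\frac{\sqrt N}b+\sqrt{\frac N{(b+\sqrt N)L}}.$$
For fixed $q>0$, there are three regimes:

| Packet length | Order of $M^*$ |
|---|---|
| $1\le b\le N^{1/4}$ | $\sqrt N/b$ |
| $N^{1/4}\le b\le N^{1/2}$ | $N^{1/4}$ |
| $N^{1/2}\le b\le N$ | $\sqrt{N/b}$ |

Across the middle range, longer packets save at most a constant factor. For $b=1$, the exponent $1$ in Corollary 2 is attained.

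**Case 3: Rings and expanders.** A ring has a numbering with $w\le2$ and $\beta(1)\le2$, so $M^*\asymp1$ even for $b=1$. In a bounded-degree expander family, $\mathrm{tw}$ is proportional to $N$, so $M^*$ has order $1+N/b$. With one estimate per packet, sending the freshest one then requires a number of channels proportional to $N$, whereas the snapshot policy uses one.

## 5 Conclusion

The number of channels needed by a coupled network with short, fresh packets was bounded in terms of its graph. Under Assumptions 1 and 2, it was determined within a logarithmic factor for lossless links and for networks of diameter $O(\log^2N)$, and within a constant factor for rings, square grids and expanders. A common time stamp was shown to reduce it to one.

Three limits should be noted. For general graphs of large diameter with $q>0$, the bounds can remain polynomially far apart. The hidden constants are large and were not optimized. The lower bounds concern the node estimator (2), and not, for instance, a centralized Kalman filter.

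## Appendices

### A Proof of Lemma 1

(a) Fix $k$. Let $\theta(l,i)$ be the largest duration of a walk of missing points ending at $(l,i)$, with value $0$ if $(l,i)$ is not missing. Let $\Gamma_0$ bound all $\|P_i\|$ and $\|Q_i\|$. Induction on $l$ gives $\|Y^k_{l,i}\|\le\Gamma_0\Lambda^{\theta(l,i)}$. Indeed, if $(l,i)$ is missing, then $\theta(l-1,j)\le\theta(l,i)-1$ for all $j\in\mathcal N[i]$, so
$$\|Y^k_{l,i}\|\le(\Lambda-1)\Gamma_0\Lambda^{\theta(l,i)-1}+\Gamma_0\le\Gamma_0\Lambda^{\theta(l,i)}.$$
One more application of (1) gives $\|P_{k+1,i}\|\le\Gamma_0\Lambda^{\theta_k+1}$.

(b) At the first point of the walk, $Y^k_{l,v_l}\ge Q_{v_l}$. Each transition gives $Y^k_{l+1,v_{l+1}}\ge UY^k_{l,v_l}U^T$, with $U=\tilde A$ for a stay and $U=\tilde G$ for a move. Also $P_{k+1,v_k}\ge\tilde AY^k_{k,v_k}\tilde A^T$. Hence $c_k\ge\Gamma^{-1}\|\Pi\|^2$, where $\Pi$ is a product of $n_1+1$ factors $\tilde A$ and $n_2$ factors $\tilde G$. Finally,
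$$\|\Pi\|^2\ge|\det(\Pi|_{\mathcal U})|^{2/\dim\mathcal U}\ge a^{n_1}g^{n_2}.\qquad\square$$

### B Proof of Theorem 1

**Part (i).** Put $m=fMb$ and suppose that $\mathrm{tw}>15m$. By (F2), some subgraph with node set $\mathcal V'$, $|\mathcal V'|=N'$, has no balanced separation of order at most $m$. Neighborhoods below are taken in this subgraph.

Let $S\subseteq\mathcal V'$ have $\lceil N'/3\rceil$ nodes. The separation $(S,\mathcal V')$ is balanced, so $m<N'/3$, and in particular $N'\ge4$. The separation $(\mathcal N[S],\mathcal V'\setminus S)$ is then also balanced, so $|\mathcal N[S]|>|S|+m$. By monotonicity of $\mathcal N[\cdot]$, every $S\subseteq\mathcal V'$ satisfies
$$|S|\ge N'/3\ \Longrightarrow\ |\mathcal N[S]|\ge N'/3+m.\tag{6}$$

Fix a sample path and $k\ge f$. Split the last $zf$ steps up to $k$, where $z=\lfloor k/f\rfloor$, into consecutive blocks $I_1,\ldots,I_z$ of $f$ steps. Let $T_j$ be the set of sensors scheduled in $I_j$ or in the following $b-1$ steps. Then $|T_j|\le M(f+b-1)\le m$. Define
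$$S_1=\mathcal V'\setminus T_1,\qquad S_{j+1}=\mathcal N[S_j]\setminus T_{j+1}.$$
By (6), each $S_j$ has at least $N'/3$ nodes.

Tracing back from $S_z$ gives a walk that rests at a node of $S_j$ throughout $I_j$. It is $k$-open, with at least $z(f-1)$ stays and at most $z$ moves. Lemma 1(b) gives $c_k\ge\Gamma^{-1}(a^{f-1}g)^z\ge\Gamma^{-1}2^z$. Thus $J=\infty$, a contradiction.

**Part (ii).** Write $B=B(v,r)$, $T=\lceil|B|/M\rceil-1$ and $E=2r+b$. Then $MT<|B|$. If (3) fails, then
$$\zeta\triangleq a^Tg^{2r}q^{ME}>1.$$
Fix $k\ge T+E$ and put $z=\lfloor k/(T+E)\rfloor$. Split the last $z(T+E)$ steps into consecutive intervals $I_1,O_1,\ldots,I_z,O_z$, with $|I_j|=T$ and $|O_j|=E$. Under any policy, all transmissions in $O_1,\ldots,O_z$ fail with probability $q^{MEz}$.

On this event, choose $i_j\in B$ that is not scheduled in $I_j$, and put $i_{z+1}=i_z$. Consider a walk that rests at $i_j$ during $I_j$, reaches $i_{j+1}$ within the first $2r$ steps of $O_j$, and waits there. Every point of this walk is missing at step $k$:

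- A point in the first $2r$ steps of $O_j$, or anywhere in $O_z$, could only have been delivered during that same outage.
- Any other point is at some $i_j$ and could only have been delivered by sensor $i_j$ during $I_j$ or an adjacent outage.

The walk has at least $zT$ stays and at most $2rz$ moves. Hence $\mathbb E\,c_k\ge\Gamma^{-1}\zeta^z\to\infty$, and again $J=\infty$. $\square$

### C Proof of Lemma 2

Consider an epoch whose first step is $k_*+1$ and whose initial pointer is $p_0$. Let $k$ be a step of this epoch, and let $p(k)$ be the pointer after line 2 of step $k$.

**Claim.** *If a lost walk on $[k_*,k]$ has $v_{k_*}>p_0$, then $v_k>p(k)-\delta$.*

The claim implies the lemma. After the first completion the pointer is $0$, so the hypothesis holds. The claim and line 3 carry the hypothesis across each alarm. At the next completion, the claim gives $v_k>N$, which is impossible.

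**Step 1: The walk stays ahead of the pointer until it meets a batch.** Put $p_j=p_0+ju$. The batches of $Z(p_j)$ are served in the accepted steps numbered $jH+1,\ldots,(j+1)H$, if the epoch lasts that long. Let $\alpha(l)$ be the number of accepted steps of the epoch before step $l$, and put $j(l)=\lceil\alpha(l)/H\rceil$. Then
$$j(k_*+1)=0,\qquad j(l+1)\le j(l)+1,\qquad p(k)=p_0+u\lfloor\alpha(k+1)/H\rfloor.$$

Say that the walk is *spotted* at $l\in(k_*,k]$ if $v_l\in Z(p_{j(l)})$. Suppose that $v_{l-1}>p_{j(l)}$. Then $v_l$ either lies in $\partial p_{j(l)}$ or exceeds $p_{j(l)}$. If the walk is not spotted at $l$, it follows that $v_l>p_{j(l)}+u\ge p_{j(l+1)}$.

By induction, a walk that is never spotted has $v_k>p_{j(k+1)}\ge p(k)$, which proves the claim in that case. Otherwise, the first time $l$ at which it is spotted satisfies
$$v_{l-1}>p_{j(l)}.\tag{7}$$

**Step 2: A spotted walk leaves a cluster behind it.** Put $k'=\min\{k,l+W\}$. No alarm occurs in the epoch before step $k'$. Hence $[l,k')$ contains at most $H-1$ rejected steps, and every cluster formed before $k'$ has fewer than $s$ marks.

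The batch of $Z(p_{j(l)})$ containing $v_l$ is due at an accepted step whose number lies between $\alpha(l)+1$ and $\alpha(l)+2H-1$. Let $t_0<\cdots<t_{z-1}$ be the accepted steps in $[l,k')$ from that one onward, with $z=0$ if it does not occur before $k'$. At most $2H-2$ other steps of $[l,k')$ are accepted. Therefore
$$k'-l\le z+3(H-1),\qquad l+i\le t_i\le l+i+3(H-1).\tag{8}$$
Since $4(H-1)\le b-1$, it follows that
$$l+i\le t_{i+j}\le l+i+b-1\qquad\text{whenever }0\le j<H\text{ and }i+j<z.$$

The point $(l+i,v_{l+i})$ is lost, so sensor $v_{l+i}$ fails at every such step $t_{i+j}$ at which it is scheduled. Sensor $v_l$ is scheduled at $t_0$. By the repair rule and induction on $i$, sensor $v_{l+i}$ is scheduled, and fails, at $t_i$. By induction on $j$, it is also scheduled and fails at each of the steps $t_{i+j}$ above. All the resulting marks form one cluster.

**Step 3: The size of the cluster limits how far the walk travels.** The cluster has at least $z$ marks, so $z<s$. By (8), $k'-l<W$. Thus $k'=k$ and $k+1-l\le W$.

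If $z<H$, then (8) gives $k-(l-1)\le4H-3\le b$.

If $z\ge H$, each distinct node among $v_l,\ldots,v_{l+z-H}$ contributes at least $H$ marks. There are therefore fewer than $s/H=r$ such nodes, and $\operatorname{dist}(v_{l-1},v_{l+z-H})\le r$. Moreover, (8) gives $k-(l+z-H)\le4H-3\le b$.

In both cases, $\operatorname{dist}(v_{l-1},v_k)\le r+b$. By (7), $v_k>p_{j(l)}-\beta(r+b)$. Finally,
$$p(k)-p_{j(l)}\le u\,\frac{\alpha(k+1)-\alpha(l)}H\le\frac{uW}H=(r+3)u.$$
The last two inequalities prove the claim. $\square$

### D Proof of Lemma 3

Assign the scheduled sensors to the channels in increasing order. Generate the failures from an independent Bernoulli array with one row per step and one column per channel. For this proof, let the epoch run forever by ignoring lines 3 and 4. It suffices to bound the probabilities that (A1) holds at step $t$ and that (A2) first holds at step $t$.

Steps are rejected independently, with a common probability $\xi$. Put $j=\lfloor M/d\rfloor+1\ge r$. Since $\mathrm edq\le\mathrm e/15<1/2$ and $r\ge16$,
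$$\xi\le\binom Mjq^j\le(\mathrm edq)^j\le(\mathrm edq)^r\le2^{-16}.$$

**Alarm (A1).** Its probability is at most
$$\binom WH\xi^H\le\big(\mathrm e(r+3)\big)^H(\mathrm edq)^{s}\le(2\mathrm edq)^s\le(6dq)^s.$$

**Alarm (A2).** The graph of all pairs $(j,i)$ has maximum degree at most $d$. By a standard count, at most $(\mathrm ed)^s$ connected sets of size $s$ contain a given pair. To see this, retain each pair independently with probability $1/d$. Each such set has at most $(d-1)s$ outside neighbors, so it is the retained component of the given pair with probability at least $d^{-s}(1-1/d)^{(d-1)s}\ge(\mathrm ed)^{-s}$. These events are disjoint.

Now condition on which steps are accepted. The rows remain independent. In an accepted row, any $j\ge1$ specified channels all fail with probability at most $q^j/(1-\xi)\le(1.1q)^j$.

If (A2) first holds at step $t$, some cluster of exactly $s$ marks contains a mark of step $t$. An earliest mark of that cluster lies in one of the last $s$ accepted steps. Its step and channel can be chosen in at most $sM\le s^3\le2^s$ ways.

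Given the history before that step, the sensor on that channel is known. At most $(\mathrm ed)^s$ connected sets of size $s$ have this pair as an earliest element. Exposing the rows in order shows that each consists entirely of marks with conditional probability at most $(1.1q)^s$. The total is at most $(2.2\,\mathrm edq)^s\le(6dq)^s$.

Since $s\ge16$, the two bounds sum to at most $(7dq)^s$. $\square$

### E Proof of Theorem 2

By Lemma 1(a), it suffices to bound $\mathbb E\,\Lambda^{\theta_k}$ uniformly in $k$. For $M=N$, a union bound over walks gives $\Pr(\theta_k\ge t)\le N((\Delta+1)q)^t$. This suffices because $(\Delta+1)q\Lambda<1$. It remains to treat Algorithm 1.

**Step 1: Slow progress requires many alarms.** Consider an interval of $t$ steps with at most one completion and with $z$ alarms. It splits into at most $z+2$ pieces, each inside one epoch.

Any $W$ consecutive steps of an epoch contain at most $H$ rejections. A piece of $t'$ steps thus has at least $t'(1-H/W)-H$ accepted steps, and it advances the pointer at least $t'(1-H/W)/H-2$ times.

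The pointer always lies in $[0,N+\delta+u]$, and each alarm lowers it by at most $\delta$. Hence
$$u\Big(\frac{t(1-H/W)}H-2(z+2)\Big)\le z\delta+2(N+\delta+u).$$
Since $H/W=1/(r+3)$, this gives
$$z\ge\frac t\tau-\Gamma,\qquad\text{where }\tau\triangleq\frac{r+3}{r+2}\,H\Big(2+\frac\delta u\Big).\tag{9}$$
By Definition 1, $\beta(r+b)\le\kappa\beta(\varphi+b)\le r^2bL/\kappa$. Also $u\ge\kappa rb/16\ge rb$, $r\ge\kappa\ge16$ and $L\ge1$. Therefore
$$\frac\tau s\le\Big(1+\frac1\kappa\Big)\Big(1+\frac5\kappa+\frac L\kappa\Big)\le1+\frac{8L}\kappa.\tag{10}$$

**Step 2: The tail of $\theta_k$.** Suppose that $\theta_k\ge t+b-1$. A point with $l\le k-b+1$ that is missing at step $k$ is lost. So there is a lost walk on the interval of $t$ steps ending at $k-b+1$. By Lemma 2, this interval contains at most one completion, and (9) applies.

If $q=0$, there are no alarms, so (9) bounds $t$ and hence $\theta_k$.

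If $q>0$, there are at most $(t+1)2^t$ patterns of alarm and completion times in the interval. A pattern fixes the start of every epoch after the first. By Lemma 3, a pattern with $z$ alarms has probability at most $\eta^{z-1}$. Consequently,
$$\Pr(\theta_k\ge t+b-1)\le\Gamma(t+1)\big(2\eta^{1/\tau}\big)^t.$$
By (10), (4) and $q\le q_0=1/(15d\Lambda)$,
$$\big(2\Lambda\eta^{1/\tau}\big)^{\tau/s}=7dq\,(2\Lambda)^{\tau/s}\le14d\Lambda q^{1-\sigma}\le\tfrac{14}{15}\,q_0^{-\sigma}<1.$$
Thus $2\eta^{1/\tau}<1/\Lambda$, and $\sup_k\mathbb E\,\Lambda^{\theta_k}<\infty$. $\square$

### F Proofs of Corollaries 1 and 2

Assumption 2 gives $L>2$. Theorem 1 therefore yields $\mathrm{tw}\lesssim M^*b$ and, for $q>0$ and every $r\ge1$,
$$|B(v,r)|\lesssim(M^*)^2(r+b)L.\tag{11}$$
Taking $r=D$ gives the lower bound in (5). For the upper bound, use a numbering with $w=\mathrm{pw}$ and note that $\beta(\cdot)\le N$. Then $\varphi\le1+\mathrm{pw}/b+\sqrt{N/(bL)}$, and Theorem 2 applies. The comparison of the two sides, and the case $q=0$ of Corollary 2, follow from (F1).

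For $q>0$, (11) and (F3) give $\mathrm{bw}\lesssim(M^*)^2bL\log^4N$. A numbering with $\beta(1)=\mathrm{bw}$ has $w\le\mathrm{bw}$ and
$$\beta(\mathrm{bw}+b)\le(\mathrm{bw}+b)\,\mathrm{bw}\le\mathrm{bw}^2\,bL.$$
Hence $\varphi\le\mathrm{bw}$. $\square$

### G Proof of Proposition 1

Theorems 1 and 2 use $c_k$ only through Lemma 1, so it suffices to prove that lemma for the actual error. Condition on the actions and acknowledgments, which are independent of the plant and sensor noises.

Let $\varepsilon_l=y_l-C\bar x_l$ and $K=\operatorname{diag}(K_i)$, which is invertible. Let $E_l$ be the diagonal $0$–$1$ matrix that marks the points of time $l$ missing at step $k$. By (2),
$$X_l^k-\tilde x_l=E_l\big(F(X^k_{l-1}-\tilde x_{l-1})-K\varepsilon_l\big).$$
Therefore
$$\hat x_{k+1}-x_{k+1}=(\bar x_{k+1}-x_{k+1})-\chi_k,\qquad\chi_k=\sum_{l=1}^k\Psi_lK\varepsilon_l,\qquad\Psi_l=FE_kFE_{k-1}\cdots FE_l.$$
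The sensor errors and the $\varepsilon_l$ have uniformly bounded second moments.

(a) One has $\Psi_l=0$ if $k-l\ge\theta_k$, and $\|\Psi_l\|\le\Lambda^{(k-l+1)/2}$ in any case. Since $\Lambda>1$, Minkowski's inequality gives $c_k\le\Gamma\Lambda^{\theta_k}$.

(b) Direct substitution gives $\varepsilon_1=C\omega_0+\nu_1+CF(x_0-\tilde x_0)$ and
$$\varepsilon_{l+1}-F(I-CK)\varepsilon_l=C\omega_l+\nu_{l+1}-F\nu_l.$$
Thus an invertible block bidiagonal matrix, with norm bounded independently of $k$, maps $(\varepsilon_1,\ldots,\varepsilon_k)$ to $C(\omega_0,\ldots,\omega_{k-1})$ plus an independent vector. The covariance of $(\varepsilon_1,\ldots,\varepsilon_k)$ is therefore at least $\Gamma^{-1}I$. It follows that $\mathbb E\|\chi_k\|^2\ge\Gamma^{-1}\|\Psi_l\|^2$ for every $l$.

The matrix $F$ is entrywise nonnegative. A $k$-open walk starting at time $l$ thus forces an entry of $\Psi_l$ to be at least $A^{n_1}(\mu G)^{n_2}$. Finally, $\mathbb E\|\chi_k\|^2\le2c_k+\Gamma$, and $c_k\ge\sum_iQ_i>0$ because $\omega_k$ is independent of $(\hat x_{k+1},x_k)$. Together these give $c_k\ge\Gamma^{-1}a^{n_1}g^{n_2}$. $\square$

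### H Proof of Theorem 3

In the norm $\max_i\|Y_i\|$, one has $\|\Phi\|<\Lambda$. So Assumption 2 implies $q\rho(\Phi)<1$.

**Sufficiency.** The map $h=(h_1,\ldots,h_N)$ is monotone, and $h(P)\ge P$. Induction in (2) gives $P\le Y^k_l\le h(Y^k_{l-1})$.

Let $l$ be the time stamp of the last round finished by step $k$, or $0$ if there is none. Then $Y^k_l=P$, so $P_{k+1}\le h^{k-l+1}(P)$. Choose $\bar\rho>\max\{1,\rho(\Phi)\}$ with $q\bar\rho<1$. Then $c_k\le\Gamma\bar\rho^{\,k-l}$.

Fewer than $2N$ transmissions succeed in $(l,k]$. Hence $\Pr(k-l\ge t)\le t^{2N}q^{t-2N}$ for $t>2N$, and $\sup_k\mathbb E\,c_k<\infty$.

**Necessity.** For $t\le k$, the last $t$ transmissions all fail with probability $q^t$. All points of the last $t$ times are then missing, so $P_{k+1}\ge\sum_{j=0}^t\Phi^j(Q)$, where $Q=(Q_1,\ldots,Q_N)$. Consequently,
$$\mathbb E\,c_k\ge\sum_{j=0}^kq^j\sum_{i=1}^N\operatorname{Tr}\big(\Phi^j(Q)_i\big).$$
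Every symmetric tuple of norm at most $1$ lies between $-\Gamma Q$ and $\Gamma Q$, and $\Phi$ preserves this order. The inner sum is therefore at least $\Gamma^{-1}\|\Phi^j\|\ge\Gamma^{-1}\rho(\Phi)^j$. If $q\rho(\Phi)\ge1$, then $\mathbb E\,c_k\ge k/\Gamma$, and $J=\infty$. $\square$

## References

[1] P. Duan, L. He, L. Huang, G. Chen, and L. Shi. Sensor scheduling design for complex networks under a distributed state estimation framework. *Automatica*, 2022. arXiv:2201.06819.

[2] V. Gupta, B. Hassibi, and R. M. Murray. Optimal LQG control across packet-dropping links. *Systems & Control Letters*, 56:439–446, 2007.

[3] S. Wu, K. Ding, P. Cheng, and L. Shi. Optimal scheduling of multiple sensors over lossy and bandwidth limited channels. arXiv:1804.05618.

[4] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li. Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels. arXiv:2104.04181.

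[5] A. Bernshteyn and E. Lee. Searching for an intruder on graphs and their subdivisions. arXiv:2104.01739.

[6] T. V. Abramovskaya, F. V. Fomin, P. A. Golovach, and M. Pilipczuk. How to hunt an invisible rabbit on a graph. *European Journal of Combinatorics*, 52:12–26, 2016.

[7] H. Jacob, W. Lochet, and C. Paul. On a tree-based variant of bandwidth and forbidding simple topological minors. arXiv:2502.11674.

[8] Z. Dvořák and S. Norin. Treewidth of graphs with balanced separations. *Journal of Combinatorial Theory, Series B*, 137:137–144, 2019.

[9] N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Information Processing Letters*, 42:345–350, 1992.

[10] H. L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209:1–45, 1998.

[11] U. Feige. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 60:510–539, 2000.

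[12] M. Distel, V. Dujmović, G. Joret, P. Micek, P. Morin, and D. R. Wood. Planar graphs in blowups of fans. *Advances in Combinatorics*, 2026. arXiv:2407.05936.

[13] L. J. Schulman. Communication on noisy channels: a coding theorem for computation. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992.

[14] K. M. Chandy and L. Lamport. Distributed snapshots: determining global states of distributed systems. *ACM Transactions on Computer Systems*, 3:63–75, 1985.
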